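# Multi-dueling Bandits: From Optimal Regret to Dense Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-dueling bandit problem of Du, Wang and Huang, an agent compares up to $m$ of $K$ arms per round and observes every pairwise outcome. We determine how far their $O(\ln T)$ regret bound can be improved, and find that the answer depends on computation. We first identify the order of the optimal coefficient of $\ln T$, which can be smaller than theirs by a factor $m^2$. We then give a polynomial-time algorithm, MultiVerify, that comes within a factor $O(m)$ of this optimum when only a Condorcet winner is assumed. Under their Property 1, which relaxes the linear link by a parameter $\gamma\ge1$, the factor improves to $O(1+(1-1/\gamma)\sqrt m)$.

Our main result is that both factors are tight under the Strongish Planted Clique Hypothesis. The proof is an approximation-preserving reduction from Densest $k$-Subgraph. Thus $\gamma$ does not change the order of the optimal regret, yet every fixed $\gamma>1$ costs efficient algorithms a factor $\Theta(\sqrt m)$.

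## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly pulls one of $K$ arms and tries to lose little against the best of them. Dueling bandits [20] replace numerical rewards by noisy comparisons of two arms. Multi-dueling bandits [4, 18] let the agent compare a whole set at once. A standard application is the online evaluation of search rankers, where one result page compares many rankers.

Du, Wang and Huang [6] gave a finite-time analysis for sets of at most $m$ arms with all pairwise outcomes observed. Following [1], they assume a linear link function and then relax it to a condition with a parameter $\gamma$, called Property 1. The regret bound of their algorithm MultiRUCB decreases with $m$. However, its coefficient of $\ln T$ never falls below $4\sum_i1/\Delta_i$, where the $\Delta_i$ are the gaps. Two-dueling algorithms already reach this order.

Two observations in [6] motivate our work. The first is that direct extensions of two-dueling algorithms struggle to combine efficient set selection, low regret and a gain from larger $m$. The second is that $\gamma$ leaves the leading terms of their two-dueling bounds unchanged.

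We show that the first difficulty is inherent in the problem, and that $\gamma$ governs its size. When the gaps are bounded away from $1/2$, the optimal coefficient of $\ln T$ is, up to constants, the value $C(P)$ of a covering program that does not involve $\gamma$. The table gives the smallest multiple of $C(P)$ that can be guaranteed on all instances with any number of arms.

| Preferences | Unlimited computation | Efficient algorithms |
|---|---|---|
| Property 1 with parameter $\gamma$ | $\Theta(1)$ | $\Theta\big(1+(1-1/\gamma)\sqrt m\big)$ |
| Condorcet winner | $\Theta(1)$ | $\Theta(m)$ |

Section 2 defines efficiency in two ways, and the table holds for both. The upper bounds and the reduction are unconditional. The lower bounds in the last column also use the hardness of Densest $k$-Subgraph under the Strongish Planted Clique Hypothesis [14].

The closest earlier result is that of Komiyama et al. [11], who attain the optimal coefficient for $m=2$ under a Condorcet winner. There the program separates over the arms and is easy to solve. For larger sets, Saha and Gopalan [17] prove a gain linear in the length of the observed ranking under a multinomial logit model, and Akash et al. [2] treat winner feedback. On the computational side, Kuroki et al. [12] use Densest $k$-Subgraph algorithms as a bandit subroutine, and Brukhim et al. [5] construct a reward class that is hard to learn. Tzeng et al. [19] show that best arm identification in combinatorial semi-bandits has no computational gap. We know of no earlier computational lower bound on multi-dueling regret.

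## 2 Problem Setting

Arm $i\in[K]$ beats arm $j$ with probability $p_{ij}=\frac12+\Delta_{ij}$, where $\Delta_{ji}=-\Delta_{ij}$. The matrix $P=[p_{ij}]$ has a Condorcet winner $*$, meaning that the gap $\Delta_j:=\Delta_{*j}$ is positive for all $j\ne*$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest of these gaps.

In round $t$ the agent plays a nonempty set $A_t$ of at most $m$ arms, where $2\le m\le K$. It observes one independent duel for each pair in $A_t$. As in [6], the regret is
$$R_T(P)=\mathbb E\sum_{t=1}^T r(A_t),\qquad r(S)=\frac1{|S|}\sum_{j\in S}\Delta_j .$$

Let $\mathcal P_{\rm cw}$ be the class of all such matrices. Let $\mathcal P_\gamma$ be the subclass with the following property from [6].

**Property 1.** $\Delta_i\le\gamma(\Delta_j-\Delta_{ij})$ for all arms $i,j$.

We write $\lambda=1-1/\gamma\in[0,1)$. For $i\ne*$ and $j\ne i$, define
$$d_{ij}=\max(\Delta_{ji},0)\ \text{ in }\mathcal P_{\rm cw},\qquad d_{ij}=\Delta_j-\Delta_{ij}\ \text{ in }\mathcal P_\gamma .$$
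This weight measures the evidence that opponent $j$ gives against $i$ being the winner. In both classes $d_{i*}=\Delta_i$. In $\mathcal P_\gamma$, with $d_{*j}=0$,
$$d_{ij}+d_{ji}=\Delta_i+\Delta_j,\qquad(1-\lambda)\Delta_i\le d_{ij}\le\Delta_i+\lambda\Delta_j. \tag{1}$$
In particular, $\gamma=1$ is exactly the linear link $\Delta_{ij}=\Delta_j-\Delta_i$.

Let $I_i(S)=\mathbf 1\{i\in S\}\sum_{j\in S\setminus\{i\}}d_{ij}^2$. A *design* assigns a mass $x_S\ge0$ to each set with $2\le|S|\le m$. Our benchmark is
$$C(P)=\min\Big\{\sum_Sx_S\,r(S)\ :\ \sum_Sx_SI_i(S)\ge1\text{ for all }i\ne*\Big\}. \tag{2}$$
It satisfies
$$\frac{\Delta_{\max}}{m^2}\le C(P)\le\sum_{i\ne *}\frac1{2\Delta_i}. \tag{3}$$
The upper bound puts mass $\Delta_i^{-2}$ on each pair $\{*,i\}$. For the lower bound, a set containing the worst arm $i$ has $I_i(S)\le m$ and $r(S)\ge\Delta_{\max}/m$.

**Definition 1 (ratio and efficiency).** Fix a class. An algorithm receives $K$, $m$ and $T\ge3$. Below, $\rho\ge1$, and neither the constant $\beta$ nor the degree of any polynomial depends on $m$.

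- *Plain model.* The algorithm has **ratio** $\rho$ if $R_T(P)\le\rho\,C(P)\ln T+(K/\Delta_{\min})^\beta$ throughout the class. It is **efficient** if its expected total time is polynomial in $K$, $1/\Delta_{\min}$ and $\ln T$. Singletons return no feedback, so a run of identical singleton plays counts as one instruction.
- *Hinted model.* The algorithm also receives a matrix $\tilde P$ from the class, which may be wrong. Let $\underline\Delta$ be the smallest gap in $P$ and $\tilde P$. The algorithm has **ratio** $\rho$ if $R_T(P)\le\rho\,C(P)\ln T+K^\beta$ when $\tilde P=P$, and $R_T(P)\le(K/\underline\Delta)^\beta T^{1/3}$ always. It is **efficient** if its expected total time is polynomial in $T$, $K$, $1/\underline\Delta$ and the length of $\tilde P$.

The plain model allows a large additive term. The hinted model allows computation in every round, and the hint removes the statistical cost of locating informative duels [16]. No computational lower bound is possible if both allowances are made. An algorithm could then use a two-dueling method when $T\le2^K$ and enumerate all sets otherwise.

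## 3 Algorithms for Multi-Dueling Bandits

We first justify the benchmark. We then reduce regret minimization to a set selection problem and solve that problem approximately.

### 3.1 The Optimal Regret Coefficient

**Theorem 1.** *Fix either class. Suppose an algorithm has regret $o(T^\alpha)$ for every $\alpha>0$ on every instance of the class. Then every $P$ in the class satisfies*
$$\liminf_{T\to\infty}\frac{R_T(P)}{\ln T}\ge\Big(\frac14-\Delta_{\max}^2\Big)C(P).$$

*Proof sketch.* (The full proof is in Appendix A.) Raising each $\Delta_{ij}$ by about $d_{ij}$ makes $i$ the winner without leaving the class. The algorithm must rule out this alternative for every $i$. The argument of Graves and Lai [8] turns these requirements into the constraints of (2). $\Box$

**Remark 1.** Consider the linear link with all gaps equal to $\Delta$. A uniform design on the $m$-sets gives $C(P)\le K/(m(m-1)\Delta)$. The coefficient in Theorem 3 of [6] is at least $4(K-1)/\Delta$.

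### 3.2 MultiVerify with a Set Selector

MultiVerify follows the explore-then-verify pattern of Karnin [9]. It estimates $P$, solves (2) by multiplicative weights [3], and uses the resulting design to test a candidate winner. It knows which formula for $d_{ij}$ applies, but it does not know $\gamma$.

Let $\hat r$ and $\hat I_i$ denote $r$ and $I_i$ computed from estimated gaps $g_j$ and weights $\hat d_{ij}$. A *selector* receives these estimates and numbers $y_i\ge0$, and returns a set with $2\le|S|\le m$. It is *$\rho$-approximate* if this set maximizes
$$F(S)/\hat r(S),\qquad F(S)=\sum_iy_i\hat I_i(S),$$
within a factor $\rho$. Put $\rho_0=2\cdot10^4m$.

> **Algorithm 1: MultiVerify**
>
> For phases $\ell=1,2,\dots$, set $\theta=2^{-\ell}$, $\xi=\theta/(16K)$ and $\delta=(\theta/K)^3$. Every step uses fresh duels.
>
> 1. Play each pair $\lceil\xi^{-2}\ln(K^2/\delta)\rceil$ times and form the empirical matrix $\hat P$.
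> 2. Find an arm $a$ with $\hat\Delta_{aj}\ge\theta$ for all $j\ne a$. If there is none, start the next phase.
> 3. Set $g_j=\hat\Delta_{aj}$, $\hat d_{ij}=\max(d_{ij}(\hat P)-2\xi,0)$ and $M=2m/\theta$. Set $y_i=1$ for $i\ne a$ and $y_a=0$.
> 4. Repeat $n_0=\lceil8\rho_0KM\theta^{-1}\ln K\rceil$ times: obtain $S$ from the selector, and multiply each $y_i$ by $1-\hat I_i(S)/(2M\hat r(S))$.
> 5. Restrict the estimated program (2) to the selected sets and the pairs $\{a,i\}$. Compute a basic optimal solution $x$.
> 6. Test each $S$ exactly $n_S=\lceil8x_S\ln T\rceil$ times. If $Z_i\ge V_i/2$ for all $i\ne a$, play $\{a\}$ until the end.

A *test* of $S$ plays $S$. If $a\notin S$, it also plays the two sets obtained by substituting $a$ for each of two distinct members of $S$. Thus at most three rounds give one duel for every pair in $S\cup\{a\}$. Record it as $Y_{ij}=\pm\frac12$, with mean $\Delta_{ij}$, and put $Y_{aa}=0$.

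Let $V_i=\sum_Sn_S\hat I_i(S)$. The statistic $Z_i$ sums, over all tests of sets $S\ni i$ and all $j\in S\setminus\{i\}$, the terms
$$\hat d_{ij}Y_{ji}\ \text{ in }\mathcal P_{\rm cw},\qquad\hat d_{ij}(Y_{aj}-Y_{ij})\ \text{ in }\mathcal P_\gamma .$$

In the hinted model, a preliminary phase runs Steps 2–6 with $\hat P=\tilde P$, $\xi=0$ and $\theta$ equal to the smallest gap of $\tilde P$. A phase is *accurate* if $|\hat\Delta_{ij}-\Delta_{ij}|\le\xi$ for all $i,j$.

**Theorem 2.** *Suppose the selector is $\rho$-approximate in every accurate phase, where $\rho\le\rho_0$. Then MultiVerify has ratio $2400\rho$ in both models. It is efficient if the selector runs in polynomial time.*

*Proof sketch.* (The full proof is in Appendix B.) Step 6 rejects a wrong candidate with high probability, however poor the estimates are. An accurate phase that reaches Step 6 spends $O(\rho C(P)\ln T)$ there and almost always accepts. Inaccurate phases are too rare to change this order. $\Box$

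**Remark 2.** Exhaustive search is a selector with $\rho=1$. Hence $C(P)$ is the optimal coefficient up to absolute constants when, for example, $\Delta_{\max}\le1/4$. If $\mathsf P=\mathsf{NP}$, exact selection is efficient, so our lower bounds must use a complexity assumption.

### 3.3 An Efficient Selector

Write $w_{ij}=y_i\hat d_{ij}^2$ and $w_{aj}=0$. Then $F(U)$ is the total weight of the ordered pairs of distinct arms in $U$. Selection is difficult because $F$ is quadratic. We replace it by two kinds of lower bounds.

- For a *base* $B\subseteq U$, let $F_B(U)$ be the weight of the ordered pairs in $U$ with at least one member in $B$.
- Let $F_0(U)=(|U|-1)\sum_{i\in U}\min_{j\ne i}w_{ij}$.

For fixed $B$ and $|U|$, these functions and $\hat r$ are affine in the indicator vector of $U$.

> **Algorithm 2: BaseSelect**
>
> 1. For $2\le s\le m$, let $B_s$ hold the $s$ arms with smallest $g_i$, and let $H_s$ hold the $s$ arms with largest $y_ig_i$.
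> 2. Take as bases all singletons, all sets $H_s$, and all sets $B_s\cup\{i\in H_s:g_i\le g_j\}$ with $j\in[K]$.
> 3. Over sets with $2\le|U|\le3m$, maximize $F_0(U)/\hat r(U)$. For each base $B$, also maximize $F_B(U)/\hat r(U)$ subject to $U\supseteq B$. Let $\Phi$ be the largest value found, attained at $U$.
> 4. While $|U|>m$, delete the arm whose removal leaves the largest $F/\hat r$. Return $U$.

**Theorem 3.** *MultiVerify with BaseSelect is efficient in both models. Its ratio is $O(m)$ on $\mathcal P_{\rm cw}$ and $O(1+\lambda\sqrt m)$ on $\mathcal P_\gamma$, with absolute constants.*

*Proof sketch.* (The full proof is in Appendix C.) The pairs in an $m$-set are covered by $m$ stars, which gives the first bound. For the second, split the pairs according to the ratio of their gaps. Pairs with very unequal gaps are covered by stars with cheap leaves. By (1), a pair with comparable gaps cannot be much more informative than a typical such pair. The two losses balance at a gap ratio of about $\sqrt m/\lambda$. $\Box$

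**Remark 3.** On the instance of Remark 1 we have $\lambda=0$, so this efficient algorithm gains the full factor $m^2$ over the bound in [6].

## 4 A Lower Bound for Efficient Algorithms

In Densest $k$-Subgraph (D$k$S), we are given an $n$-vertex graph and seek $k\ge2$ vertices that span as many edges as possible. The next theorem shows that any algorithm with small regret solves this problem, whatever its internal form.

**Theorem 4.** *Consider either $\mathcal P_{\rm cw}$ with $m\ge2k$, or $\mathcal P_\gamma$ with $\gamma$ rational and $\lambda\sqrt m\ge4k$. Suppose an efficient algorithm has ratio $\rho$ on this class, in either model. Then D$k$S has a randomized $O(\rho)$-approximation algorithm. It uses bandit instances with $K=\mathrm{poly}(n,m)$ arms, and its time is polynomial in $n$, $m$ and the length of $\gamma$.*

*Proof sketch.* (The full proof is in Appendix D.) The instance has nearly optimal arms, called challengers, and costlier arms, called referees. Certain challenger–referee pairs are linked and give strong evidence against the challenger.

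One dense subgraph of links would not reduce the regret, since every challenger must be tested. We therefore overlay many randomly permuted copies of the input graph, so that each challenger takes the role of each vertex once. A single dense subgraph of the input then yields a cheap test for all challengers.

A change of measure shows that a low-regret algorithm must play a set with many links per unit cost. The copies overlap so little that such a set reveals a dense subgraph of the input. $\Box$

**Remark 4.** The following calculation explains the square root. If a referee costs $q$ times as much as a challenger, a set can afford about $m/q$ referees. Under Property 1, a link can carry about $\lambda^2q^2$ times the evidence of an ordinary duel. The best set may give each challenger $m/q$ links, while an easily found set gives it one link and $m$ ordinary duels. The advantage $(m/q)\lambda^2q^2/(\lambda^2q^2+m)$ peaks at $q=\sqrt m/\lambda$, with value $\lambda\sqrt m/2$.

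## 5 The Role of the Link Function

The Strongish Planted Clique Hypothesis (SPCH) concerns distinguishing $G(n,\frac12)$ from the same graph with a planted clique of size $\lceil n^c\rceil$. It states that, for some $c\in(0,\frac12)$, no randomized $n^{o(\log n)}$-time algorithm succeeds with probability $2/3$ in both cases. Under SPCH, no $f(k)\,\mathrm{poly}(n)$-time algorithm approximates D$k$S within $o(k)$, for any function $f$ [14, Theorem 2].

**Corollary 1.** *Under SPCH, no efficient algorithm has ratio $o(m)$ on $\mathcal P_{\rm cw}$, in either model.*

*Proof.* Apply Theorem 4 with $m=2k$. $\Box$

**Corollary 2.** *Let $\gamma=\gamma(m)$ be a computable nonincreasing sequence of rationals with $\lambda\sqrt m\to\infty$, such as a constant $\gamma>1$. Under SPCH, no efficient algorithm has ratio $o(\lambda\sqrt m)$ on $\mathcal P_\gamma$, in either model.*

*Proof.* Given $k$, take the least $m$ with $\lambda\sqrt m\ge4k$. Minimality and monotonicity give $\lambda\sqrt m\le4\sqrt2\,k$. Theorem 4 would then give an $o(k)$-approximation in time $f(k)\,\mathrm{poly}(n)$. $\Box$

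Both corollaries match Theorem 3. Irrational constants $\gamma>1$ are covered too, because the classes are nested and $C(P)$ does not depend on $\gamma$. So under SPCH, $\gamma=1$ is the only fixed value at which efficient algorithms attain a constant ratio.

A worst-case assumption gives a weaker bound. Suppose that for no $\varepsilon>0$ does 3SAT have a randomized $O(2^{n^{1-\varepsilon}})$-time algorithm. Then the deterministic reduction in [13, Theorem 1] excludes polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation of D$k$S for every $\varepsilon\in(0,1)$. By Theorem 4, no efficient algorithm has ratio $2^{(\log K)^{1-\varepsilon}}$ for all $m$, either on $\mathcal P_{\rm cw}$ or on $\mathcal P_\gamma$ with $\gamma>1$ fixed.

## 6 Conclusion

Comparing $m$ arms at once can reduce regret by a factor $m^2$, but obtaining the full gain may require finding dense subgraphs. Under SPCH, the loss for efficient algorithms is $\Theta(m)$ with a Condorcet winner and $\Theta(1+(1-1/\gamma)\sqrt m)$ under Property 1. We have not optimized the constants or the additive terms. For $\mathcal P_\gamma$, we do not know whether an $o(k)$-approximation for D$k$S would in turn give ratio $o(\sqrt m)$.

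## A Proof of Theorem 1

We use the standard change-of-measure inequality [7]. Let $\mathrm{KL}(S)$ be the Kullback–Leibler divergence between the feedback of $S$ under $P$ and under $Q$. For any algorithm, possibly stopped early, and any event $\mathcal E$ determined by its run,
$$\mathbb E_P\sum_t\mathrm{KL}(A_t)\ge\Pr\nolimits_P(\mathcal E)\ln\frac1{\Pr_Q(\mathcal E)}-\ln2. \tag{4}$$

For $i\ne*$ and $0<\eta<\frac12-\Delta_{\max}$, define $P^{i,\eta}$ by changing only the duels of arm $i$. For $j\ne i$, set
$$\Delta'_{ij}=\max(\Delta_{ij},\eta)\ \text{ in }\mathcal P_{\rm cw},\qquad\Delta'_{ij}=\Delta_j+\eta\ \text{ in }\mathcal P_\gamma .$$

**Lemma 1.** *The matrix $P^{i,\eta}$ belongs to the class of $P$. Its winner is $i$, and its smallest gap is $\eta$, attained by arm $*$. The divergence between $P$ and $P^{i,\eta}$ satisfies*
$$\mathrm{KL}_i(S)\le\frac{\mathbf 1\{i\in S\}\sum_{j\in S\setminus\{i\}}(d_{ij}+\eta)^2}{1/4-(\Delta_{\max}+\eta)^2}.$$

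*Proof.* The claims about the winner and the gaps follow from the definition. To check Property 1, take $u,v\ne i$. Then
$$\Delta'_v-\Delta'_{uv}=\Delta_v-\Delta_{uv}+\eta\ge(\Delta_u+\eta)/\gamma=\Delta'_u/\gamma.$$
When $u$ or $v$ is the winner, Property 1 holds automatically.

Each changed entry $\Delta_{ij}$ moves by at most $d_{ij}+\eta$ and ends in $[0,\Delta_{\max}+\eta]$. The divergence bound follows from $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. $\Box$

*Proof of Theorem 1.* We may assume that $\Delta_{\max}<\frac12$ and that the liminf is finite. Let $N_S$ count the plays of $S$. Pass to a subsequence that attains the liminf and along which $\mathbb E_PN_S/\ln T\to x_S$ for all $|S|\ge2$. This is possible because these sets have $r(S)>0$.

Let $\mathcal E$ be the event that $\{*\}$ is played at least $T/2$ times. By Markov's inequality, its probability tends to $1$ under $P$. Under $P^{i,\eta}$ its probability is at most $2R_T(P^{i,\eta})/(\eta T)\le T^{-1+o(1)}$. So (4) gives $\sum_Sx_S\mathrm{KL}_i(S)\ge1$.

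Letting $\eta\to0$ in Lemma 1 shows that $x/(\frac14-\Delta_{\max}^2)$ is feasible for (2). The liminf is at least $\sum_Sx_Sr(S)$, which proves the theorem. $\Box$

## B Proof of Theorem 2

**Lemma 2.** *In every phase that reaches Step 5, the design $x$ uses at most $K$ sets and has total mass at most $4K/\theta^2$. If the phase is accurate, then $a=*$, $\hat d_{ij}\le d_{ij}\le\hat d_{ij}+4\xi$, and $\sum_Sx_Sr(S)\le48\rho\,C(P)$.*

*Proof.* A basic solution has at most $K$ nonzero masses. Since $\hat d_{ia}\ge g_i/2$, putting mass $4/g_i^2$ on each pair $\{a,i\}$ is feasible and has estimated cost at most $2K/\theta$. Every set has $\hat r\ge\theta/2$, which gives the mass bound. It also follows that the value $\hat C$ of the unrestricted estimated program is at most $2K/\theta$.

Suppose the phase is accurate. Then $\Delta_{aj}\ge\theta-\xi\ge31\theta/32$ for all $j\ne a$. Hence $a=*$, and $g_j$ and $\Delta_j$ are within a factor $2$ of each other. The bounds on $\hat d_{ij}$ follow from $|d_{ij}(\hat P)-d_{ij}|\le2\xi$.

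Let $x^*$ be optimal for (2). By (3) and $r(S)\ge\Delta_{\min}/2$, its mass is at most $K/\Delta_{\min}^2\le2K/\theta^2$. Since $\hat d_{ij}^2\ge d_{ij}^2/2-16\xi^2$,
$$\sum_Sx^*_S\hat I_i(S)\ge\frac12-16\xi^2m\cdot\frac{2K}{\theta^2}\ge\frac38 .$$
So $3x^*$ is feasible for the estimated program, and $\hat C\le6C(P)$.

Let $S_1,\dots,S_{n_0}$ be the selected sets, and put $v_i(S)=\hat I_i(S)/\hat r(S)\in[0,M]$. Averaging over an optimal estimated design shows that some $S$ has $\sum_iy_iv_i(S)\ge\sum_iy_i/\hat C$. Each update therefore multiplies $\sum_iy_i$ by at most $1-1/(2M\rho\hat C)$. Using $1-z\ge e^{-2z}$ on $[0,\frac12]$, we obtain for each $i\ne a$
$$\exp\Big(-\frac1M\sum_tv_i(S_t)\Big)\le K\exp\Big(-\frac{n_0}{2M\rho\hat C}\Big).$$

As $n_0\ge4\rho\hat CM\ln K$, this gives $\sum_tv_i(S_t)\ge n_0/(4\rho\hat C)$. Putting mass $4\rho\hat C/(n_0\hat r(S_t))$ on each $S_t$ is thus feasible, with estimated cost $4\rho\hat C$. The true cost of $x$ is at most $2\cdot4\rho\cdot6C(P)$. $\Box$

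**Lemma 3.** *Condition on everything before Step 6. If $a\ne*$, that step accepts with probability at most $T^{-2}$. If the phase is accurate, it rejects with probability at most $KT^{-2}$.*

*Proof.* Each $Z_i$ is a weighted sum of independent duels whose squared ranges total at most $2V_i$. Also $V_i\ge8\ln T$. By Hoeffding's inequality, a deviation of $V_i/2$ in a given direction has probability at most $e^{-V_i/4}\le T^{-2}$.

If $a\ne*$, then $\mathbb EZ_*\le0$. Indeed, $\Delta_{j*}\le0$ in $\mathcal P_{\rm cw}$, and $\Delta_{aj}\le\Delta_j$ in $\mathcal P_\gamma$. If the phase is accurate, each term of $Z_i$ has mean $\hat d_{ij}d_{ij}\ge\hat d_{ij}^2$, so $\mathbb EZ_i\ge V_i$. $\Box$

*Proof of Theorem 2.* Consider the plain model. If $T\le K$, the run ends in the first Step 1 and the claims are trivial. Assume $T>K$, and let the phase in progress at time $T$ finish, which can only increase the regret.

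By Hoeffding's inequality, a phase is inaccurate with probability at most $\delta$. Let $\ell_0\ge2$ be the first phase with $\theta\le\Delta_{\min}/2$. From then on, every accurate phase passes Step 2.

Phase $\ell$ can start only if $T\ge2^\ell$, so a phase $\ell\ge\ell_0$ fails to accept with probability at most $\delta+KT^{-2}\le2^{1-\ell}$. Hence phase $\ell_0+j$ starts with probability at most $2^{-j^2/2}$. Any quantity bounded in each phase by $\mathrm{poly}(K/\theta)$ therefore has expected total $\mathrm{poly}(K/\Delta_{\min})$.

This covers the regret of Step 1 and of the at most $3K$ rounds per phase caused by rounding $n_S$. It also proves efficiency, as a phase takes time $\mathrm{poly}(K/\theta,\ln T)$. Three contributions remain.

- *Step 6 in accurate phases.* Each costs at most $24\ln T\cdot48\rho C(P)$, since substituting $*$ into a set does not increase $r$. By Lemma 3, their expected number is at most $2$.
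- *Step 6 in inaccurate phases.* By Lemma 2 and (3), the expected cost is at most $\sum_\ell\delta\cdot24\ln T\cdot(4K/\theta^2)\Delta_{\max}\le96\,C(P)\ln T$.
- *Wrong acceptance.* There are at most $T$ phases, so this has probability at most $1/T$ and expected cost at most $1$.

The total coefficient of $C(P)\ln T$ is at most $2400\rho$.

With a correct hint, the preliminary phase is accurate, and Lemmas 2 and 3 bound the regret by $1152\rho C(P)\ln T+4K$. With any hint, that phase lasts $\mathrm{poly}(K/\underline\Delta)\ln T$ rounds and accepts wrongly with probability at most $T^{-2}$. The plain analysis applies afterwards, so the regret is at most $\mathrm{poly}(K/\underline\Delta)\ln T$. $\Box$

## C Proof of Theorem 3

**Lemma 4.** *BaseSelect runs in polynomial time and returns a set with $F/\hat r\ge\Phi/15$.*

*Proof.* For a fixed base and size, Step 3 maximizes a ratio of affine functions with positive denominator. An affine function can be maximized over the same sets by sorting. Megiddo's theorem [15] converts such an algorithm, which uses polynomially many additions and comparisons, into a polynomial-time algorithm for the ratio.

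Since $F\ge F_B$ and $F\ge F_0$, Step 4 begins with $F/\hat r\ge\Phi$. Deleting a uniformly random arm from a set of size $u$ preserves $\hat r$ in expectation and multiplies $F$ by $(u-2)/u$ in expectation. Some deletion therefore keeps this fraction of the ratio. Altogether, Step 4 keeps a fraction at least $m(m-1)/(3m(3m-1))\ge1/15$. $\Box$

Now consider an accurate phase on $\mathcal P_\gamma$. Combine (1), Lemma 2, the identity $d_{ij}(\hat P)+d_{ji}(\hat P)=g_i+g_j$, and $\xi\le g_i/32$. For $i\ne a$ and $j\ne i$, they give
$$\hat d_{ij}\le2(g_i+\lambda g_j),\qquad\hat d_{ij}+\hat d_{ji}\ge\frac{g_i+g_j}2\ \ (j\ne a),\qquad\hat d_{ij}\ge\frac{g_i}4\ \ \big(\lambda<\tfrac12\big). \tag{5}$$

**Lemma 5.** *Assume (5). Let $S$ have size $s\in[2,m]$, and put $\bar g=\hat r(S)$ and $\kappa=1+\lambda\sqrt s$. Then $F(S)\le453\,\kappa\bar g\,\Phi$.*

*Proof.* Put $\tau=s/\kappa$, so that $\lambda^2\tau\le\kappa$. The set $B=B_s\cup\{i\in H_s:g_i\le\kappa\bar g\}$ is one of the bases, and it contains $a$. We divide the ordered pairs $(i,j)$ in $S$ into four cases.

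*Case (a): $i\in B$.* Let $U=B\cup S$, so $s\le|U|\le3s$. The gaps in $B_s$ and in $S$ each sum to at most $s\bar g$. The remaining gaps in $U$ sum to at most $s\kappa\bar g$. Thus $\hat r(U)\le3\kappa\bar g$, and these pairs weigh at most $F_B(U)\le3\kappa\bar g\Phi$.

*Case (b): $i\notin B$ and $g_j>\tau g_i$.* Fix $j$ for which the set $L_j$ of such $i$ is nonempty. As $L_j$ is disjoint from $B_s$, every arm of $B_s$ also has gap below $g_j/\tau$. The set $U=\{j\}\cup L_j\cup B_s$ has between $s$ and $2s$ arms, and
$$\hat r(U)\le g_j/s+g_j/\tau\le2\kappa g_j/s .$$
The pairs $(i,j)$ with $i\in L_j$ weigh at most $F_{\{j\}}(U)\le2\kappa g_j\Phi/s$. Summing over $j\in S$ gives $2\kappa\bar g\Phi$.

All remaining pairs have $i\notin B$ and $g_j\le\tau g_i$. By (5), they satisfy
$$w_{ij}\le8y_i(g_i^2+\lambda^2g_j^2)\le8y_ig_i(g_i+\kappa g_j). \tag{6}$$

*Case (c): remaining pairs with $i\notin H_s$.* Let $z=\min_{u\in H_s}y_ug_u$, so that $y_ig_i\le z$. By (6), these pairs weigh at most $16\kappa\bar g\,zs(s-1)$. If $z=0$, we are done with this case. Otherwise $a\notin H_s$. For distinct $u,v\in H_s$, the Cauchy–Schwarz inequality and (5) give
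$$w_{uv}+w_{vu}\ge\frac{(\hat d_{uv}+\hat d_{vu})^2}{1/y_u+1/y_v}\ge\frac z4(g_u+g_v).$$
Summing gives $F(H_s)\ge\frac z4s(s-1)\hat r(H_s)$. Since $H_s$ is a base, $zs(s-1)\le4\Phi$. This case contributes at most $64\kappa\bar g\Phi$.

*Case (d): remaining pairs with $i\in H_s$.* Here $g_i>\kappa\bar g$, because $i\notin B$.

If $\lambda\ge\frac12$, then $S$ contains at most $s/\kappa\le4\kappa$ such arms $i$. Each contributes at most $F_{\{i\}}(S)\le\bar g\Phi$.

If $\lambda<\frac12$, then (6) and (5) bound the contribution of $i$ by
$$8y_ig_i\big((s-1)g_i+\kappa s\bar g\big)\le24(s-1)y_ig_i^2\le384(s-1)\min_{j\ne i}w_{ij}.$$
The total is then at most $384F_0(S)\le384\bar g\Phi$.

Adding the four cases proves the lemma. $\Box$

*Proof of Theorem 3.* For arbitrary weights, $2F(S)=\sum_{j\in S}F_{\{j\}}(S)\le m\hat r(S)\Phi$. By Lemma 4, BaseSelect is therefore $7.5m$-approximate. On $\mathcal P_\gamma$, Lemmas 4 and 5 show that it is $6795(1+\lambda\sqrt m)$-approximate in accurate phases. Both factors are at most $\rho_0$, so Theorem 2 applies. $\Box$

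## D Proof of Theorem 4

Let $G=(V,E)$ have $n\ge k$ vertices and at least one edge. Let $e(X)$ count the edges inside $X$, and put
$$D=\max_{1\le|X|\le k}\frac{e(X)}{|X|}\in\Big[\frac12,k\Big].$$
Our main task is to find a set $X$ with
$$|X|\le7k,\qquad e(X)/|X|\ge D/\rho',\qquad\rho'=3\cdot10^6\rho. \tag{7}$$
A single edge suffices if $D<10^5\rho$. We always include one as a candidate, and assume in the analysis that $D\ge10^5\rho$. In particular, $\rho\le k$.

### D.1 The Instance

Let $N=4(4nk^2)^6$. Take $N$ *blocks*, indexed by $\mathbb Z_N$, and $N$ *sites*. For each $u\in V$, independently draw a uniform bijection $\pi_u$ from blocks to sites.

**Lemma 6.** *With probability at least $1/2$, both of the following hold.*

*(i) No three of the bijections agree on a block.*

*(ii) For any set $A$ of at most $4k$ sites and any set $B$ of at most $k$ blocks, fewer than $6k$ pairs $(u,b)\in V\times B$ have $\pi_u(b)\in A$.*

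*Proof.* Statement (i) fails with probability at most $n^3/N\le1/4$. For (ii), it suffices to consider $|A|=4k$ and $|B|=k$. Any $6k$ given pairs all map into $A$ with probability at most $(4k/N)^{6k}$. So (ii) fails with probability at most $N^{5k}(nk)^{6k}(4k/N)^{6k}=4^{-k}$. $\Box$

Assume (i) and (ii) from now on. Put $q=\lfloor m/(2k)\rfloor$, so that $2kq\le m\le4kq$. Let $\varepsilon\le1/(8nm^3)$ be chosen later. The arms are:

- the winner $*$;
- $q$ *challengers* at each site, with gap $\varepsilon$;
- a *referee* $(b,v)$ for each block $b$ and vertex $v$, with gap $q\varepsilon$;
- one extra arm $o$ with gap $\Gamma=nm^3\varepsilon\le1/8$, which makes the referees cheap to rule out.

Thus $K=Nq+Nn+2$. A site $c$, and each challenger at it, is *linked* to the referee $(b,v)$ if $c=\pi_u(b)$ for some neighbor $u$ of $v$. Set $\chi_{ij}=1$ if $i$ is a challenger linked to the referee $j$, or if $i$ is a referee and $j=o$. Otherwise set $\chi_{ij}=0$.

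For $\mathcal P_\gamma$, put $h=\lambda q\varepsilon$ and
$$\Delta_{ij}=(1-\lambda\chi_{ij})\Delta_j-(1-\lambda\chi_{ji})\Delta_i .$$
Then $d_{ij}=(1-\lambda\chi_{ji})\Delta_i+\lambda\chi_{ij}\Delta_j\ge\Delta_i/\gamma$, so Property 1 holds. The assumption $\lambda\sqrt m\ge4k$ gives $h^2\ge m\varepsilon^2$.

For $\mathcal P_{\rm cw}$, put $h=q\varepsilon$, and set $\Delta_{ij}=\chi_{ji}\Delta_i-\chi_{ij}\Delta_j$ for $i,j\ne*$. Then $d_{ij}=\chi_{ij}\Delta_j$ for these pairs.

Call the resulting instance $P$. In both cases $|\Delta_{ij}|\le\Gamma$ and $\varepsilon\le h\le m\varepsilon/(2k)$. A challenger $i$ and a linked referee $j$ have $d_{ij}\ge h$. Every referee $j$ has $d_{jo}\ge\Gamma/\sqrt m$.

**Lemma 7.** *$C(P)\le\bar C:=5N\varepsilon/(kDh^2)$. Moreover, $20N/(m^2\varepsilon)\le\bar C\le5N/\varepsilon$.*

*Proof.* The bounds on $\bar C$ follow from those on $D$ and $h$.

Let $X$ attain $D$, and put $p=\lfloor k/|X|\rfloor$, so $k/2\le p|X|\le k$. For each block $b$, form a set $S_b$ as follows. For all $v\in X$ and $b'\in\{b,\dots,b+p-1\}$, include the referee $(b',v)$ and all challengers at the site $\pi_v(b')$. This uses at most $k+kq\le m$ arms. Add further challengers until $|S_b|=m$. Then $r(S_b)\le\varepsilon+kq\varepsilon/m\le2\varepsilon$.

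Consider a challenger $i$ at site $c$. Each of the $2e(X)$ ordered edges $(u,v)$ in $X$ gives a linked referee $(\pi_u^{-1}(c),v)$. This referee appears together with $i$ in at least $p$ of the sets. By (i), no referee arises more than twice. Therefore
$$\sum_bI_i(S_b)\ge p\,e(X)h^2\ge kDh^2/2 .$$
Mass $2/(kDh^2)$ on each $S_b$ satisfies all challenger constraints at cost at most $4\bar C/5$.

For the other constraints, put mass $m/\Gamma^2$ on $\{j,o\}$ for each referee $j$, and mass $1/\Gamma^2$ on $\{*,o\}$. This costs at most $2Nnm/\Gamma=2N/(m^2\varepsilon)\le\bar C/5$. $\Box$

### D.2 Small Regret Forces a Set with Many Links

For $|S|\ge2$, let $L(S)$ count the linked challenger–referee pairs in $S$. Define the *yield* of $S$ by
$$\phi(S)=\frac{\varepsilon L(S)}{m\,r(S)} .$$

For each challenger $i$, consider $P^{i,\eta}$ with $\eta=\varepsilon/m$. The denominator in Lemma 1 is at least $3/16$. A referee $j$ linked to $i$ has $d_{ij}+\eta\le2h$. The other arms of $S$ together contribute at most $4h^2$ to the numerator:

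- in $\mathcal P_\gamma$, they contribute at most $m(2\varepsilon)^2\le4h^2$;
- in $\mathcal P_{\rm cw}$, they contribute at most $(\varepsilon+\eta)^2+m\eta^2\le4h^2$.

Summing over the challengers and using $r(S)\ge\varepsilon/2$, we obtain
$$\sum_i\mathrm{KL}_i(S)\le22h^2\big(m+L(S)\big)\le22h^2m\big(2+\phi(S)\big)\frac{r(S)}\varepsilon. \tag{8}$$

We now choose $\varepsilon$ and $T\ge256$ so that, for all challengers $i$,
$$R_T(P)\le2\rho\bar C\ln T,\qquad R_T(P^{i,\eta})\le\frac{\eta\sqrt T}2,\qquad32\rho\bar C\ln T\le\varepsilon T. \tag{9}$$

- In the plain model, take $\varepsilon=1/(8nm^3)$ and let $\log_2T$ be a sufficiently large polynomial in $n$ and $m$. By Lemma 7, $\bar C\ln T$ then exceeds the additive term $(K/\varepsilon)^\beta$.
- In the hinted model, take $\varepsilon=1/(8nm^3K^\beta)$, so that $\bar C\ge K^\beta$. Give the hint $P$ on all the instances, and let $T$ be a sufficiently large polynomial in $n$ and $m$.

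The first condition in (9) follows. In both models, $R_T(P^{i,\eta})\le\mathrm{poly}(n,m)\,T^{1/3}$, and $1/\eta$ and $\rho\bar C$ are polynomially bounded. So the other two conditions hold as well. These choices do not require knowing $D$, and the run on $P$ can be simulated in expected polynomial time.

**Lemma 8.** *With probability at least $1/4$, the algorithm run on $P$ chooses a set of yield at least $\phi_0:=D/(10^5\rho)$.*

*Proof.* Suppose not. Stop the run just before it plays a set that has yield at least $\phi_0$, or that would raise $\sum_tr(A_t)$ above $8\rho\bar C\ln T$. Here $r$ is always computed with the gaps of $P$. Let $\mathcal E$ be the event that all $T$ rounds are completed. By (9) and Markov's inequality, $\Pr_P(\mathcal E)\ge1/2$.

Every set other than $\{*\}$ has $r\ge\varepsilon/2$. So on $\mathcal E$, by (9), the set $\{*\}$ is played at least $T/2$ times. Under $P^{i,\eta}$ these plays cost at least $\eta T/2$, and hence $\mathcal E$ has probability at most $T^{-1/2}$. Applying (4) to the stopped run gives
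$$\mathbb E_P\sum_t\mathrm{KL}_i(A_t)\ge\tfrac14\ln T-\ln2\ge\tfrac18\ln T .$$

Sum this over the $Nq$ challengers. By (8), the stopping rule, $\phi_0\ge1$ and $m\le4kq$,
$$\frac{Nq}8\ln T\le22h^2m\cdot3\phi_0\cdot\frac{8\rho\bar C\ln T}\varepsilon\le\frac{10560\,\rho\,\phi_0\,Nq\ln T}D .$$
Thus $D\le84480\rho\phi_0<D$, a contradiction. $\Box$

### D.3 Recovering a Dense Subgraph

**Lemma 9.** *From a set $S$ of at most $m$ arms with yield $\phi>0$, one can compute in polynomial time a set $X\subseteq V$ with $|X|\le7k$ and $e(X)/|X|\ge\phi/28$.*

*Proof.* Let $S$ contain $l$ referees. Then
$$r(S)\ge\max\Big(\frac\varepsilon2,\frac{lq\varepsilon}m\Big)\ge\frac\varepsilon4\max\Big(1,\frac lk\Big),$$
so $L(S)\ge\frac{\phi m}4\max(1,l/k)$. Keep the $\min(k,l)$ referees with the most links in $S$. They account for at least $\phi m/4$ links.

Let $f(c)$ be the number of kept referees linked to site $c$. Let $A$ hold the $4k$ sites with largest $f$. The set $S$ has at most $q$ challengers per site and at most $4kq$ in total. Therefore
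$$\sum_{c\in A}f(c)\ge\frac{\phi m}{4q}\ge\frac{\phi k}2 .$$

The kept referees lie in a set $B$ of at most $k$ blocks. For $b\in B$, define
$$X_b=\{u:\pi_u(b)\in A\}\cup\{v:(b,v)\text{ is kept}\}.$$
By (ii), $\sum_b|X_b|\le7k$.

A link between $c\in A$ and a kept referee $(b,v)$ gives an ordered edge $(u,v)$ in $X_b$ with $\pi_u(b)=c$. Distinct links give distinct triples $(b,u,v)$. Hence $\sum_be(X_b)\ge\phi k/4$. The densest of the sets $X_b$ has the required properties. $\Box$

*Proof of Theorem 4.* Draw the bijections and simulate the algorithm on $P$. Abort the simulation at eight times its expected time bound. Apply Lemma 9 to every chosen set of positive yield, and keep the densest result. By Lemmas 6, 8 and 9, this achieves (7) with probability at least $\frac12(\frac14-\frac18)=\frac1{16}$. Repeating $O(\log k)$ times raises the probability to $1-1/(10k)$.

It remains to pass from (7) to D$k$S, by a greedy argument as in [10]. Let $\mathrm{OPT}$ be the optimal value of D$k$S on $G$. Repeatedly find a set satisfying (7) in the current graph and delete the edges inside it. Stop when the sizes of these sets sum to at least $k$, or when no edge remains. There are at most $k$ iterations, and all succeed with probability at least $9/10$. The union $Y$ of the sets has at most $8k$ vertices.

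If at least $\mathrm{OPT}/2$ edges were deleted, then $Y$ spans that many edges in $G$. Otherwise the current graph had $D\ge\mathrm{OPT}/(2k)$ throughout, and the sizes sum to at least $k$. By (7), $Y$ then spans at least $\mathrm{OPT}/(2\rho')$ edges.

Finally, delete vertices of minimum degree from $Y$ until $k$ remain, or add arbitrary vertices if $|Y|<k$. A deletion from a set of size $u$ keeps at least a fraction $(u-2)/u$ of its edges. So the final set keeps a fraction at least $k(k-1)/(8k)^2\ge1/128$. It spans at least $\mathrm{OPT}/(256\rho')$ edges, which is an $O(\rho)$-approximation. $\Box$
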